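# Global Solution in Polynomial Time of a Class of Nonconvex Minimax Control Problems with Bounds on Controls and Boundary States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trust-region exchange algorithm is presented for minimizing a weighted maximum norm subject to a nonlinear state equation and two-sided bounds. The linearizations of the state equation must be M-matrices. Two structures are covered: implicit three-point schemes in one space dimension, controlled at one end, and stationary schemes on planar meshes, controlled on a boundary arc. The objective and the bounds may involve the controls and the boundary states. These are the states at both ends and at the final time in the first case, and those on the uncontrolled arc in the second.

The algorithm either proves infeasibility, or returns a control whose cost is at most the global minimum plus $\epsilon$ and whose state violates the bounds by at most $\epsilon$. The number of linear systems solved is polynomial in the dimension, in $\log(1/\epsilon)$, and in a constant that bounds the size, smoothness, stability, and monotonicity margin of the data. No convexity, smallness, nondegeneracy, or second-order condition is used.

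For a one-dimensional quasilinear heat equation with Lipschitz data and coefficients bounded between positive constants, the undiscretized minimax problem is solved in the same sense with work polynomial in $1/\epsilon$. Within the class of three-point schemes, the discrete task becomes NP-hard if bounds are allowed at one interior node, or if the maximum norm is replaced by a sum of squares.

**Keywords.** Global optimization, optimal control, state constraints, trust-region methods, exchange algorithms, total positivity, polynomial complexity.

**AMS subject classifications.** 49M37, 90C26, 90C60

## 1. Introduction

This paper is concerned with global solutions of nonlinear programs of the form

$$
\begin{array}{ll}
\text{minimize} & f(x)=\max_{i\in\mathcal V} w_i|x_i-\bar x_i|\\
\text{subject to} & C(y,u)=0,\\
& a_i\le x_i\le b_i,\quad i\in\mathcal V .
\end{array}\tag{1.1}
$$

Here $x=(y,u)$ consists of states $y\in\mathbb R^m$ and controls $u\in\mathbb R^d$, $n=m+d$, and $C:\mathbb R^n\to\mathbb R^m$ is a discretized state equation. We call the $p$ variables indexed by $\mathcal V$ *visible*. They include all controls and at least one state. Bounds on states may be infinite.

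Dennis, Heinkenschloss, and Vicente [8] designed trust-region interior-point SQP algorithms for programs with this division into states and controls, a smooth objective, and bounds on the controls. Their model application was the heating of a probe in a kiln, governed by a quasilinear heat equation [5]. Their theory yields Karush–Kuhn–Tucker (KKT) points. They named state bounds and the infinite-dimensional problem as the next questions, and local methods for both followed [21], [22].

A KKT point does not tell the user whether a better control exists. Likewise, if a local method fails to satisfy the state bounds, the user does not learn whether they can be satisfied. We show that for the state equation of the kiln, with the tracking error measured in the maximum norm, both questions can be answered to any given tolerance in polynomial time. There are three results.

* Under Assumptions A.1–A.4 of Section 2, problem (1.1) is solved to global accuracy $\epsilon$ with a number of linear systems polynomial in $n$, in the constant $\Lambda$ of those assumptions, and in $\log(1/\epsilon)$ (Theorem 6.3). Control bounds hold exactly and state bounds hold up to $\epsilon$.
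* A monotone discretization of the kiln equation, with bounds on boundary and final temperatures, satisfies these assumptions. The constant $\Lambda$ is polynomial in the number of mesh points, the time horizon, and the bounds on the coefficients. Consequently the undiscretized problem is solved with work polynomial in $1/\epsilon$ (Theorem 7.3).
* Unless P = NP, Theorem 6.3 extends neither to bounds at an interior node nor to least-squares objectives, the type used in [8] (Proposition 8.1).

Earlier results on global optimality for such problems are of a different kind. Ahmad Ali, Deckelnick, and Hinze [1] certify a KKT point of a semilinear elliptic problem as a global minimizer when its adjoint state is small enough. Moment relaxations [15] provide lower bounds through a hierarchy of semidefinite programs. Least-squares problems with nonlinear state equations can have several global minimizers [6], [17].

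Closest to our setting is the theory of bang-bang controls for the linear heat equation [9], [13], together with the alternance method for heating processes [19]. We know of no earlier polynomial bound for the global solution of a state-constrained boundary control problem governed by a quasilinear parabolic equation.

Several ingredients are classical:

* The control of sign changes goes back to Sturm. See [2] for parabolic equations and [7], [10] for planar networks.
* Alternation as a sufficient condition for global optimality comes from nonlinear Chebyshev approximation [4].
* Exchange algorithms are due to Remez and Stiefel [20].
* Our exchanges all move in one direction. This resembles the motion of canonical representations in moment theory [14] and the uppermost-path method for planar flows [11].

The main obstacle is conditioning. An exchange method follows curves on which $d-1$ visible variables are held fixed. For the heat equation such a curve is defined by a discretized ill-posed problem, so the Newton–Kantorovich theorem does not supply a polynomial bound on the number of steps. We prove that each observed component of the tangent changes slowly *relative to its own size* (Lemma 4.1). This gives a trust radius that does not depend on the condition of the systems being solved. Combined with a polynomial bound on the number of exchanges, it gives the main theorem.

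The paper is organized as follows. Section 2 states the assumptions and verifies the structural one for two classes of equations. Section 3 gives a global optimality condition. Section 4 constructs the tangential step, Section 5 states the algorithms, and Section 6 proves the complexity bound. Section 7 treats the heating problem, Section 8 proves the hardness results, and Section 9 concludes.

We use the maximum norm and its induced matrix norm unless another is indicated. An $m\times n$ matrix is partitioned as $A=(A_y\ \ A_u)$. The Jacobian of $C$ is $J$, and the secant matrix is

$$
J[x,s]=\int_0^1J(x+ts)\,dt,\qquad\text{so that}\qquad C(x+s)-C(x)=J[x,s]\,s .
$$

The number of sign changes of a vector $z$, with zeros deleted, is $\operatorname{var}(z)$. We say that $z$ *alternates weakly* at $i_0<\dots<i_d$ if the numbers $(-1)^kz_{i_k}$ are all nonnegative or all nonpositive.

## 2. The structure of the minimization problem

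**2.1. Assumptions.** Fix a sparsity pattern $\mathcal P$ that contains the diagonal of $A_y$. We call $A$ *monotone* if

* it vanishes outside $\mathcal P$,
* all its entries other than the diagonal of $A_y$ are nonpositive, and
* $A_y$ has a nonnegative inverse.

Then $A_y$ and its principal submatrices are nonsingular M-matrices [3, Ch. 6].

Let $\mathcal A$ be the closed convex hull of $\{J(x):x\in\mathbb R^n\}$. It contains every secant matrix. The following are assumed throughout Sections 2–6, with a known integer $\Lambda\ge1$.

**A.1** $C$ is continuously differentiable, $\|C(0)\|\le\Lambda$, $\|J(x)\|\le\Lambda$, and $\|J(x)-J(x')\|\le\Lambda\|x-x'\|$ for all $x,x'$.

**A.2** Every $A\in\mathcal A$ is monotone and satisfies $\|A_y^{-1}\|\le\Lambda$. Its entries in $\mathcal P$, other than the diagonal of $A_y$, are at most $-1/\Lambda$.

**A.3** The weights satisfy $0\le w_i\le1$. The targets $\bar x_i$ and the control bounds lie in $[-\Lambda,\Lambda]$.

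**A.4** The visible variables can be listed, in a known order and with known signs, as a vector $Vx\in\mathbb R^p$ such that $\operatorname{var}(Vs)\le d-1$ whenever $A$ is monotone and $As=0$.

Assumption A.4 concerns only $\mathcal P$ and $\mathcal V$. Assumptions A.1 and A.2 give

$$
\|s\|\le\Lambda\|As\|+\Lambda^2\|s_u\|\qquad(A\in\mathcal A,\ s\in\mathbb R^n).\tag{2.1}
$$

By Hadamard's theorem, a $C^1$ map of $\mathbb R^m$ whose Jacobian has a uniformly bounded inverse is bijective [16, Sec. 5.3]. Hence $C(y,u)=e$ has a unique solution $y$ for all $u$ and $e$. For $e=0$ we write $x(u)=(y,u)$. Applying (2.1) to $J[0,x]$ shows that every feasible point satisfies $\|x\|\le2\Lambda^3$.

**2.2. Equations that satisfy A.4.** A matrix is *totally nonnegative* if all its minors are nonnegative. We use three classical facts [18, Chs. 1, 3, 4].

* If $K$ is totally nonnegative, then $\operatorname{var}(Kz)\le\operatorname{var}(z)$.
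* If $K$ is square with all minors positive and $z\ne0$, then $Kz$ has at most $\operatorname{var}(z)$ sign changes, whatever signs are assigned to its zero entries.
* The inverse of a nonsingular tridiagonal M-matrix is totally nonnegative.

A *three-point scheme* has states $y_j^k$ and controls $u^k$, where $0\le j\le N$, $1\le k\le M$, and $N\ge1$. Equation $(j,k)$ involves at most $y_{j-1}^k$, $y_j^k$, $y_{j+1}^k$, $y_j^{k-1}$ and, when $j=0$, the control $u^k$.

**Lemma 2.1.** *A three-point scheme satisfies A.4 with visible variables $u^k$, $y_0^k$, $y_N^k$ $(1\le k\le M)$ and $y_j^M$ $(0\le j\le N)$.*

*Proof.* Let $A$ be monotone and let $s=(z,v)$ satisfy $As=0$. Then $z^0=0$ and

$$
B^kz^k=H^kz^{k-1}+\beta^kv^k(1,0,\dots,0)^T .
$$

Here $B^k$ is a nonsingular tridiagonal M-matrix, $H^k\ge0$ is diagonal, and $\beta^k\ge0$. Define lists

$$
t^1=(v^1),\qquad t^k=(v^k,-z_0^{k-1},-t^{k-1}),\qquad
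\zeta^k=(z_N^1,\dots,z_N^{k-1};\ z_N^k,\dots,z_0^k;\ t^k).
$$

We take $Vs=\zeta^M$ and prove that $\operatorname{var}(\zeta^k)\le k-1$. All entries of $\zeta^1$ are nonnegative multiples of $v^1$, which settles $k=1$.

For $k>1$ write $\zeta^{k-1}=(Z,\alpha,t)$, where $\alpha=z_0^{k-1}$ and $t=t^{k-1}$. Put $\omega=H^k_{00}\alpha+\beta^kv^k$. We claim that

$$
\operatorname{var}(Z,\omega,v^k,-\alpha,-t)\le\operatorname{var}(Z,\alpha,t)+1.\tag{2.2}
$$

There are three cases.

* Suppose $\alpha\ne0$ and one of $\omega,v^k$ has the sign of $\alpha$. Then $(\omega,v^k,-\alpha)$ begins with that sign and has exactly one change. So (2.2) holds with equality.
* Suppose $\alpha\ne0$ and neither has the sign of $\alpha$. The left side is then $\operatorname{var}(Z,-\alpha)+\operatorname{var}(\alpha,t)$, and $\operatorname{var}(Z,-\alpha)\le\operatorname{var}(Z,\alpha)+1$.
* Suppose $\alpha=0$. The left side is $\operatorname{var}(Z,v^k,-t)$. The claim is clear if $Z$ or $t$ vanishes. Otherwise, the junction of $Z$ and $t$ either had no change and now has one, or had one and now has at most two.

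To obtain $\zeta^k$ from the list on the left of (2.2), repeat the entry $z_N^{k-1}$. Then multiply the block $(z_N^{k-1},\dots,z_1^{k-1},\omega)$ by a nonnegative diagonal matrix, and next by $(B^k)^{-1}$ with its rows and columns reversed. Both matrices remain totally nonnegative when bordered by identity blocks. Hence these operations create no sign changes. Since $d=M$, the proof is complete. ∎

For stationary problems, form the graph whose vertices are the variables, with $y_i$ joined to every other variable that occurs in equation $i$.

**Lemma 2.2.** *Suppose that this graph is drawn without crossings in a disc, with the visible states $y_{o_1},\dots,y_{o_{p-d}}$ and then the controls $u_d,\dots,u_1$ on the boundary circle in this cyclic order. Then A.4 holds with*

$$
Vx=(y_{o_1},\dots,y_{o_{p-d}},\,u_d,\,-u_{d-1},\dots,(-1)^{d-1}u_1).
$$

*Proof.* Let $A$ be monotone and $As=0$. Let $U$ be a connected component of the set of states at which $s>0$. If no control adjacent to $U$ were positive, then $A_{UU}s_U\le0$, and so $s_U\le0$. The same argument applies to $-s$. Thus each state with $s_i\neq0$ is joined to a control by a path on which $s$ has one strict sign.

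Suppose that $Vs$ has $d+1$ strictly alternating entries, of which $r$ are states and $r'$ are controls. Then $r\ge1$. Let $\sigma$ be the sign of the last of these states. Paths of opposite signs are disjoint. By planarity, the control part $v$ of $s$, listed from index $d$ down to $1$, has an alternating subsequence of length $r$ that starts with $\sigma$.

Replace the zeros of $v$ by $1$ and prepend $v_0=-\sigma$. The list $(v_l)_{l=0}^d$ has at least $r$ sign changes, and $((-1)^{l-1}v_l)_{l=0}^d$ has at least $r'$. Each of the $d$ adjacent pairs changes sign in exactly one of the two lists. Hence $r+r'\le d$, a contradiction. ∎

## 3. Optimality conditions

Zero components of $Vs$ would make the exchanges ambiguous. We remove this degeneracy by the classical device of Gaussian smoothing. For $0<\theta\le1/8$ let

$$
K=\big(\theta^{(i-j)^2}\big)_{i,j=1}^p,\qquad G=KV .
$$

Up to positive row and column factors, $K$ is a Vandermonde matrix with increasing positive nodes. All its minors are therefore positive. Also $\|K-I\|\le2\theta/(1-\theta)\le4\theta$, so

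$$
\|Gs-Vs\|\le4\theta\|Vs\|,\qquad\|Gs\|\le2\|s\|,\qquad\|s_u\|\le\|Vs\|\le2\|Gs\|.\tag{3.1}
$$

A *rearrangement* of $G$ is obtained by repeating two operations. The first changes the sign of all rows. The second moves the first row to the end and multiplies it by $(-1)^{d-1}$. In this way any row, with either sign, can be made the first.

**Lemma 3.1.** *Let $A$ be monotone, $As=0$, and $s\ne0$. Then $Gs$ does not alternate weakly at $d+1$ indices. The same holds for every rearrangement of $G$.*

*Proof.* Since $A_y$ is nonsingular, $s_u\ne0$, and so $Vs\ne0$. The first assertion follows from A.4 and the second fact of Section 2.2.

A global change of sign preserves the assertion. Suppose that $(z_{i_1},\dots,z_{i_d},(-1)^{d-1}z_1)$ alternates weakly. Then so does $(z_1,z_{i_1},\dots,z_{i_d})$. Hence the second operation preserves it too. ∎

From now on $G$ may be any rearrangement. The next condition is global, although it can be checked by looking at one point.

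**Proposition 3.2.** *Let $I_1,\dots,I_p$ be compact intervals and let $1<r_1<\dots<r_d\le p$. Suppose that $(Gx)_{r_k}$ is the upper endpoint of $I_{r_k}$ for odd $k$ and the lower endpoint for even $k$. Then $(Gx')_1\le(Gx)_1$ for every $x'$ such that $C(x')=C(x)$ and $(Gx')_i\in I_i$ for $i\ge2$.*

*Proof.* Put $s=x'-x$. Then $J[x,s]s=0$ and $(-1)^k(Gs)_{r_k}\ge0$ for all $k$. If $(Gs)_1>0$, then $Gs$ alternates weakly at $1,r_1,\dots,r_d$. This contradicts Lemma 3.1. ∎

## 4. The tangential step

A *reference* is a set $R=\{r_1<\dots<r_{d-1}\}\subset\{2,\dots,p\}$. Put $r_0=0$ and $r_d=p+1$, and define

$$
\sigma_i=(-1)^{k-1}\qquad\text{for }r_{k-1}<i<r_k .
$$

For $i\notin R$, let $\Delta_i(A)$ be the determinant of the $n\times n$ matrix formed by the rows of $A$, the rows of $G$ indexed by $R$, and row $i$ of $G$.

**Lemma 4.1.** *For every monotone $A$, the system*

$$
A\hat s=0,\qquad(G\hat s)_r=0\quad(r\in R),\qquad(G\hat s)_1=1\tag{4.1}
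$$

*has a unique solution $\hat s(A)$. For $i\notin R$, the component $(G\hat s)_i=\Delta_i(A)/\Delta_1(A)$ is nonzero and has sign $\sigma_i$. Moreover,*

$$
\left|\log\frac{|\Delta_i(A)|}{|\Delta_i(A')|}\right|\le2m\Lambda\|A-A'\|\qquad(A,A'\in\mathcal A).\tag{4.2}
$$

*Proof.* A vector with $d$ zeros alternates weakly at those indices and any one further index. Since $p>d$, Lemma 3.1 shows that $\Delta_i(A)\ne0$ for every monotone $A$. This gives unique solvability, and Cramer's rule gives the formula. If $(G\hat s)_i$ had sign $-\sigma_i$, then $G\hat s$ would alternate weakly at $\{1,i\}\cup R$. So its sign is $\sigma_i$.

Now take $A\in\mathcal A$ and add $t$ to a single entry in $\mathcal P$, where $|t|\le1/(2\Lambda)$. By A.2, the off-diagonal entries stay nonpositive and the state block stays nonsingular. For a matrix with nonpositive off-diagonal entries, the least real part of an eigenvalue is itself an eigenvalue. It cannot cross zero as $t$ varies, so the state block remains a nonsingular M-matrix. The perturbed matrix is therefore monotone.

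It follows that $\Delta_i$ is an *affine* function of $t$ with no zero for $|t|\le1/(2\Lambda)$. Its slope is at most $2\Lambda|\Delta_i(A)|$ in absolute value. Thus every partial derivative of $\log|\Delta_i|$ with respect to an entry in $\mathcal P$ is bounded by $2\Lambda$ on $\mathcal A$. Integrating along the segment from $A$ to $A'$ gives (4.2). ∎

The determinants may be extremely small, but (4.2) involves neither their size nor $\theta$.

Set the trust radius to

$$
\delta=\frac1{10\,m\Lambda^4}.
$$

Given $x$ and compact intervals $I_i\ni(Gx)_i$, let $S(A)$ be the largest nonnegative multiple $s$ of $\hat s(A)$ such that

$$
\|Gs\|\le\delta\qquad\text{and}\qquad(Gx+Gs)_i\in I_i\ \text{ for all }i .
$$

**Lemma 4.2.** *For $A,A'\in\mathcal A$,*

$$
\|S(A)\|\le2\Lambda^2\delta,\qquad\|S(A)-S(A')\|\le\Lambda^{-1}\|A-A'\|.
$$

*Proof.* The first bound follows from (2.1) and (3.1).

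For $j\notin R$, let $c_j$ be the smaller of $\delta$ and the distance from $(Gx)_j$ to the endpoint of $I_j$ in direction $\sigma_j$. These numbers do not depend on $A$, and

$$
(GS(A))_i=\sigma_i\min_{j\notin R}c_j\frac{|\Delta_i(A)|}{|\Delta_j(A)|}\qquad(i\notin R).
$$

Put $s=S(A)$, $s'=S(A')$, and $\gamma=\|A-A'\|$. If some $c_j=0$, both steps vanish. Otherwise, by (4.2), corresponding nonzero components of $Gs$ and $Gs'$ differ by a factor of at most $e^{4m\Lambda\gamma}$. Both are bounded by $\delta$, so

$$
\|G(s-s')\|\le\delta\,(1-e^{-4m\Lambda\gamma})\le4m\Lambda\gamma\delta .
$$

Since $A(s-s')=(A'-A)s'$, inequalities (2.1) and (3.1) give

$$
\|s-s'\|\le2\Lambda^3\gamma\delta+8m\Lambda^3\gamma\delta\le\gamma/\Lambda .\qquad∎
$$

The *tangential step with $\ell$ iterations* is the vector $s^\ell$ defined by

$$
s^0=0,\qquad s^l=S(A^l),\qquad l=1,\dots,\ell .\tag{4.3}
$$

Here $A^l$ is any matrix in $\mathcal A$ with $\|A^l-J[x,s^{l-1}]\|\le2^{-\ell}$. The tolerance is there to permit rounding.

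**Lemma 4.3.** *The step (4.3) satisfies $\|C(x+s^\ell)-C(x)\|\le2^{-\ell}$.*

*Proof.* Let $e_l=\|J[x,s^l]-A^l\|$ and $\mu=2^{-\ell}$. The map $s\mapsto J[x,s]$ has Lipschitz constant $\Lambda/2$. Lemma 4.2 gives $e_1\le\mu+\Lambda^3\delta$ and

$$
e_{l+1}\le\mu+\tfrac12\|A^{l+1}-A^l\|\le\mu+\tfrac12(e_l+\mu).
$$

Hence $e_\ell\le3\mu+2^{1-\ell}\Lambda^3\delta\le4\mu$. Because $A^\ell s^\ell=0$,

$$
\|C(x+s^\ell)-C(x)\|\le e_\ell\|s^\ell\|\le8\Lambda^2\delta\mu\le\mu .\qquad∎
$$

**Remark 4.1.** System (4.1) can be solved with the null-space basis $W=\binom{-A_y^{-1}A_u}{I}$ used in [8]. This takes $d$ solves with $A_y$ and one dense system of order $d$.

## 5. Trust-region exchange algorithms

As in [8], states and controls are independent variables, and the iterates need not satisfy the state equation exactly. The first algorithm raises one component of $Gx$ while keeping the others in their intervals.

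**Algorithm 5.1 (Raising the first component).** The input consists of $x$ and compact intervals $I_i\ni(Gx)_i$.

1. Set $r_0=0$ and $r_k=p-d+1+k$ for $k=1,\dots,d$.
2. Compute the step (4.3) for the reference $R=\{r_1,\dots,r_{d-1}\}$. Replace $x$ by $x+s^\ell$.
3. Call $i\notin R$ *blocking* if $(Gx)_i$ is the endpoint of $I_i$ in direction $\sigma_i$. If no index is blocking, go to Step 2. Otherwise let $i$ be the smallest blocking index.
4. If $i=1$, stop with *success*.
5. Find $k$ with $r_{k-1}<i<r_k$ and set $r_k=i$. If $k=d$, stop with *failure*. Otherwise go to Step 2.

Steps of length zero are allowed.

The second algorithm tests whether $Vx(u)\in B$ for some $u$, where $B=B_1\times\dots\times B_p\subset[-2\Lambda^3,2\Lambda^3]^p$ is a nonempty closed box. For a tolerance $0<\epsilon\le1$ it uses the parameters

$$
D=4\Lambda^3,\quad\theta=\frac{\epsilon}{32D},\quad\eta=\frac{\epsilon}{8\Lambda},\quad
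L=81\,d\,p^3m\Lambda^7,\quad\ell=\Big\lceil\log_2\frac{2L}{\eta}\Big\rceil .
$$

Let $B_i^+$ be $B_i$ widened by $\epsilon/2$ at both ends.

**Algorithm 5.2 (Feasibility).**

1. Start from $x=0$. Until $\|C(x)\|\le\eta/2$, replace $y$ by $y-t\,C_y(x)^{-1}C(x)$, where $t=\min\{1,\,1/(\Lambda^3\|C(x)\|)\}$.
2. For each $i=1,\dots,p$ in turn, if $(Gx)_i\notin B_i^+$, do the following.
   * For $j\ne i$, let $I_j$ be the smallest interval containing $B_j^+$ and $(Gx)_j$.
   * Let $I_i$ be the interval between $(Gx)_i$ and the nearest point of $B_i^+$.
   * Rearrange $G$ and the intervals so that component $i$ comes first and has to increase. Run Algorithm 5.1 and undo the rearrangement.
   * If Algorithm 5.1 failed, report *infeasible* and stop.
3. Return $u$.

Step 1 is a damped Newton method, of the same form as the quasi-normal step of [8].

## 6. Global convergence and complexity

**Lemma 6.1.** *If all $I_i$ lie in $[-D,D]$, then Algorithm 5.1 uses at most $dp$ references and at most $L/p$ tangential steps. If it fails, then the hypothesis of Proposition 3.2 holds and $(Gx)_1<\max I_1$.*

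*Proof.* Every exchange decreases one index. For $k<d$, the index $r_k$ starts at $p-d+1+k$ and never falls below $k+1$. Hence there are at most $(d-1)(p-d)+1\le dp$ references.

While the reference is fixed, Lemma 4.1 shows that each component of $Gx$ moves in one direction only. This holds whatever the value of $C(x)$. A step that produces no blocking index moves some component by exactly $\delta$. One reference therefore accounts for at most

$$
1+2pD/\delta\le81\,p\,m\Lambda^7
$$

steps. This proves the count.

When $r_k$ is moved, $(Gx)_{r_k}$ is at its upper endpoint for odd $k$ and at its lower endpoint for even $k$. It stays there until $r_k$ is moved again, because $Gs^\ell$ vanishes on $R$. The indices $r_1,\dots,r_d$ are consecutive at the start. So for $k\ge2$, the index $r_k$ can be moved only after $r_{k-1}$ has been moved. At failure all $d$ indices have thus been moved, which gives the hypothesis of Proposition 3.2. Finally, index 1 is not blocking at failure. ∎

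**Lemma 6.2.** *Algorithm 5.2 solves $\mathcal O(L\ell)$ linear systems. If it reports infeasibility, then no control satisfies $Vx(u)\in B$. Otherwise the returned control satisfies $\operatorname{dist}(Vx(u),B)\le\epsilon$.*

*Proof.* An iteration of Step 1 changes the residual norm $\rho$ to at most

$$
(1-t)\rho+\tfrac12t^2\Lambda^3\rho^2\le\rho-\tfrac12\min\{\rho,\Lambda^{-3}\}.
$$

So Step 1 takes $\mathcal O(\Lambda^4+\log(1/\eta))$ iterations. At its end, (2.1) gives $\|x\|\le2\Lambda^2$, and hence $\|Gx\|\le D$.

All intervals in Step 2 therefore lie in $[-D,D]$. By Lemma 6.1 there are at most $L$ tangential steps in total, and each uses $\ell$ linear systems. By Lemma 4.3, throughout Step 2,

$$
\|C(x)\|\le\eta/2+L2^{-\ell}\le\eta .\tag{6.1}
$$

A component that has entered $B_i^+$ remains there. If Step 3 is reached, then $Gx\in B^+$ and $\|Vx\|\le2D$. By (3.1), $\|Gx-Vx\|\le\epsilon/4$. By (2.1) and (6.1), $\|x-x(u)\|\le\epsilon/8$. This proves the last assertion.

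Now suppose that Algorithm 5.1 fails at $x$, although $Vx(u^\circ)\in B$ for some $u^\circ$. Let $x'$ be the point with control $u^\circ$ and $C(x')=C(x)$. Then $\|x'-x(u^\circ)\|\le\epsilon/8$. For the original $G$, (3.1) gives $\|Gx'-Vx(u^\circ)\|\le\epsilon/2$, so $Gx'\in B^+$.

In the rearranged coordinates this means that $(Gx')_j\in I_j$ for $j\ge2$ and

$$
(Gx')_1\ge\max I_1>(Gx)_1 .
$$

This contradicts Proposition 3.2. ∎

Let $f_*$ be the global minimum of (1.1), with $f_*=+\infty$ if the problem is infeasible. To *solve (1.1) to accuracy $\epsilon$* means to do one of two things:

* report correctly that (1.1) is infeasible; or
* return a control $u$ that satisfies its bounds, such that $x(u)$ violates the state bounds by at most $\epsilon$ and $f(x(u))\le f_*+\epsilon$.

**Theorem 6.3.** *Under Assumptions A.1–A.4, problem (1.1) can be solved to accuracy $\epsilon\in(0,1]$ with*

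$$
\mathcal O\big(d\,p^3m\,\Lambda^7\log^2(n\Lambda/\epsilon)\big)
$$

*linear systems of order at most $n$, and as many evaluations of $C$ and of secant matrices. The implied constant is absolute.*

*Suppose in addition that the data are rational, and that $C(x)$ and $J[x,s]$ are rational and computable in polynomial time at rational arguments. Then the number of bit operations is polynomial in $n$, $\Lambda$, $\log(1/\epsilon)$, and the length of the data.*

*Proof.* For a level $\lambda\ge0$, the bounds of (1.1) together with $f(x)\le\lambda$ and $\|Vx\|\le2\Lambda^3$ define a box $B(\lambda)$ for $Vx$. We apply Algorithm 5.2 to such boxes with tolerance $\epsilon'=\epsilon/(3\Lambda^2)$. An empty box is declared infeasible at once.

Every feasible point has $f\le3\Lambda^3$. So if $B(3\Lambda^3)$ is reported infeasible, then (1.1) is infeasible. Otherwise bisect $[0,3\Lambda^3]$, raising the lower end after a report of infeasibility and lowering the upper end after a returned control. By Lemma 6.2 the lower end never exceeds $f_*$.

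After $\mathcal O(\log(n\Lambda/\epsilon))$ calls we have a level $\lambda\le f_*+\epsilon'$ and a control with $\operatorname{dist}(Vx(u),B(\lambda))\le\epsilon'$. Project $u$ onto its bounds. By (2.1) this changes $x(u)$ by at most $\Lambda^2\epsilon'$. The state bounds are then violated by at most $2\Lambda^2\epsilon'$, and $f\le f_*+3\Lambda^2\epsilon'$. The count follows from Lemma 6.2.

For the bit complexity we may take $\epsilon$ to be a power of $1/2$. The entries of $G$ then have polynomial length. In Step 1 of Algorithm 5.2, round each iterate so that the residual changes by at most $\frac18\min\{\eta,\Lambda^{-3}\}$. This affects the iteration count only by a constant factor.

In (4.3) take $A^l=J[\tilde x,\tilde s]$, where $\tilde x$ and $\tilde s$ are dyadic roundings of $x$ and $s^{l-1}$ with error at most $2^{-\ell}/(2\Lambda)$. These vectors are bounded by a polynomial in $\Lambda$, by (2.1), (3.1), and (6.1). So $A^l$ and $\hat s(A^l)$ have length bounded by a fixed polynomial, regardless of the preceding steps.

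Each step equals $c_j\hat s/|(G\hat s)_j|$ for some $j$. Here $c_j$ is $\delta$, or the distance from $(Gx)_j$ to an endpoint that is either a datum or a component of $G$ times an earlier iterate. Hence each step multiplies a common denominator of all iterates so far by an integer of polynomially bounded length. Since the number of steps is polynomial, all numbers have polynomial length. ∎

## 7. Application to a nonlinear heat equation

The state equation of the kiln problem [5], [8] is

$$
\begin{aligned}
\tau(y)\,\partial_ty-\partial_\xi\big(\kappa(y)\partial_\xi y\big)&=q&&\text{in }(0,1)\times(0,T),\\
\kappa(y)\partial_\xi y&=g\,(y-u)&&\text{at }\xi=0,\\
\kappa(y)\partial_\xi y&=0&&\text{at }\xi=1,\\
y&=y^0&&\text{at }t=0 .
\end{aligned}\tag{7.1}
$$

We assume that $g>0$, that $\tau$, $\kappa$, $q$, and $y^0$ are Lipschitz continuous, and that $\tau$ and $\kappa$ lie between positive constants on $\mathbb R$. The affine coefficients used in [8] must therefore be truncated outside a working range.

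**7.1. The discretized problem.** Let $E$ and $\Phi$ be the primitives of $\tau$ and $\kappa$ that vanish at zero. Put $h=1/N$, $\Delta t=T/M$, $\xi_j=jh$, and $t_k=k\Delta t$. Let $h_j=h$, except that $h_0=h_N=h/2$. We use piecewise linear elements with a lumped mass matrix, and the backward Euler method for $E(y)$:

$$
h_j\frac{E(y_j^k)-E(y_j^{k-1})}{\Delta t}+P_{j+1}^k-P_j^k=h_j\,q(\xi_j,t_k),\tag{7.2}
$$

$$
P_0^k=g(u^k-y_0^k),\qquad P_j^k=\frac{\Phi(y_{j-1}^k)-\Phi(y_j^k)}h\quad(1\le j\le N),\qquad P_{N+1}^k=0 .
$$

The initial values are $y_j^0=y^0(\xi_j)$.

Let $\Lambda_0$ bound $T^{\pm1}$, $g^{\pm1}$, $\tau$, $\kappa$, $1/\tau$, $1/\kappa$, $|q|$, $|y^0|$, the Lipschitz constants of $\tau$ and $\kappa$, and the absolute values of the targets and control bounds.

**Corollary 7.1.** *Problem (1.1), with state equation (7.2), weights in $[0,1]$, and the visible variables of Lemma 2.1, can be solved to accuracy $\epsilon$ with a number of linear systems polynomial in $N$, $M$, $\Lambda_0$, and $\log(1/\epsilon)$.*

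*Proof.* Lemma 2.1 gives A.4. A matrix in $\mathcal A$ is obtained from the Jacobian by replacing $\tau(y_j^k)$ and $\kappa(y_j^k)$ with numbers in $[1/\Lambda_0,\Lambda_0]$. All requirements of A.1–A.3 are then immediate for a polynomially bounded $\Lambda$, except those on $A_y^{-1}$.

Give row $(j,k)$ the weight $M+1-k$. The interior fluxes cancel within each time level, so every weighted column sum of $A_y$ is at least $h/(2\Lambda_0\Delta t)$. Hence $A_y$ is a nonsingular M-matrix, and the entries of its inverse are at most $2\Lambda_0TN$. Theorem 6.3 now applies. ∎

**7.2. The infinite-dimensional problem.** We need an error estimate that is uniform over bounded measurable controls. In this subsection, $c$ and the constants in $\mathcal O(\cdot)$ depend only on the data and on a bound for $|u|$.

**Lemma 7.2.** *For bounded measurable $u$, equation (7.1) has a unique continuous weak solution with bounded $\partial_\xi y$. It satisfies*

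$$
|y(\xi,t)-y(\xi',t')|\le c\,\big(|\xi-\xi'|+|t-t'|^{1/2}\big).\tag{7.3}
$$

*If $M=N^2$ and $u^k$ is the mean of $u$ on $(t_{k-1},t_k)$, then $|y(\xi_j,t_k)-y_j^k|\le c\,h^{1/3}$ for all $j,k$.*

*Proof.* Write $e=E(y)$, $\Psi=\Phi\circ E^{-1}$, and $\dot e_j^k=(e_j^k-e_j^{k-1})/\Delta t$. The derivative $\Psi'$ is Lipschitz and lies between positive constants.

(i) *Uniform bounds.* At a node where $y^k$ is maximal we have $P_{j+1}^k-P_j^k\ge0$, unless $j=0$ and $y_0^k<u^k$. Thus

$$
\max_je_j^k\le\max\Big\{E(u^k),\ \max_je_j^{k-1}+c\Delta t\Big\}.
$$

A similar inequality holds for the minimum. So $y_j^k$ and $P_0^k$ are bounded.

Put $\pi_j^k=P_j^k+\sum_{i\ge j}h_iq(\xi_i,t_k)$. Then $\pi_{N+1}^k=0$ and

$$
h_j\dot e_j^k=\pi_j^k-\pi_{j+1}^k .\tag{7.4}
$$

Let $\alpha_j^k$ be the divided difference of $\Psi$ between $e_j^{k-1}$ and $e_j^k$. For $1\le j\le N$,

$$
h(\pi_j^k-\pi_j^{k-1})=\Delta t\,\big(\alpha_{j-1}^k\dot e_{j-1}^k-\alpha_j^k\dot e_j^k\big)+\mathcal O(h\Delta t).\tag{7.5}
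$$

If $\pi^k$ is maximal at such a $j$, then (7.4) gives $\dot e_{j-1}^k\le0\le\dot e_j^k$. Hence $\pi_j^k\le\pi_j^{k-1}+c\Delta t$. Minima behave in the same way. Since the initial and boundary values are bounded, so are $\pi_j^k$, $P_j^k$, and $h\dot e_j^k$. In particular, $e^k$ is uniformly Lipschitz in space.

By (7.4), the weighted mean of $e$ over a block of nodes of length $\omega$ changes by at most $c|t_k-t_l|/\omega$ between times $t_l$ and $t_k$. On the block, $e$ differs from its mean by at most $c\omega$. Take $\omega$ comparable to $(|t_k-t_l|/T)^{1/2}\ge h$. It follows that the bilinear interpolant $e_h$ satisfies (7.3).

(ii) *An energy estimate.* Multiply (7.5) by $\pi_j^k$, sum over $j$ and $k$, and use (7.4). This gives

$$
\sum_{j,k}\Delta t\,h_j\alpha_j^k(\dot e_j^k)^2\le c+\sum_k\Delta t\,\alpha_0^k\dot e_0^k\pi_0^k\le c/h .\tag{7.6}
$$

(iii) *Consistency.* Define $P_h(\xi,t)=\int_\xi^1(\partial_te_h-q)\,d\xi'$, and let $u_h$ be the step function with values $u^k$. Then

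$$
\partial_te_h+\partial_\xi P_h=q,\qquad P_h(1,t)=0,\qquad P_h(0,t)=g\big(u_h-E^{-1}(e_h(0,t))\big)+\mathcal O(h).\tag{7.7}
$$

Consider the cell $(\xi_{j-1},\xi_j)\times(t_{k-1},t_k)$. By (7.4) and (7.5), both $P_h-P_j^k$ and $P_j^{k-1}-P_j^k$ are

$$
\mathcal O\big(h\,(1+|\dot e_{j-1}^k|+|\dot e_j^k|)\big).
$$

Since $e_h$ varies by $\mathcal O(h)$ on the cell, $-\partial_\xi\Psi(e_h)$ is a convex combination of $P_j^{k-1}$ and $P_j^k$ up to $\mathcal O(h)$. By (7.6), the residual $\rho_h=P_h+\partial_\xi\Psi(e_h)$ therefore satisfies $\iint\rho_h^2\le ch$.

(iv) *Stability.* Let $h'\le h$ and $v=e_h-e_{h'}$. From (7.7),

$$
\frac12\frac d{dt}\int v^2=\int(P_h-P_{h'})\,\partial_\xi v+\big((P_h-P_{h'})\,v\big)(0,t).
$$

Because $\partial_\xi e_{h'}$ is bounded,

$$
P_h-P_{h'}=-\Psi'(e_h)\partial_\xi v+\mathcal O(|v|)+\rho_h-\rho_{h'} .
$$

By Young's inequality, the integral is at most $c\int(v^2+\rho_h^2+\rho_{h'}^2)$. Since $E^{-1}$ is increasing, the boundary term is at most $g(u_h-u_{h'})v(0,t)+ch$.

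The function $u_h-u$ has mean zero on intervals of length $Th^2$, and $v(0,\cdot)$ is bounded and Hölder continuous with exponent $1/2$. Hence $\int_0^t(u_h-u)\,v(0,\cdot)=\mathcal O(h)$, and likewise for $h'$. Initially $v=\mathcal O(h)$, so Gronwall's inequality gives $\int v^2\le ch$ at all times. As $v$ is bounded and Lipschitz in $\xi$, we obtain $|v|^3\le ch$.

Thus $e_h$ converges uniformly at the rate $h^{1/3}$. Its limit satisfies (7.3), and by (7.7) it defines a weak solution of (7.1). The computation in (iv), without the error terms, proves uniqueness. ∎

Let $\Gamma=(\{0,1\}\times[0,T])\cup([0,1]\times\{T\})$. For constants $u_{low}\le u_{upp}$ and Lipschitz functions $y_d$, $y_{low}$, $y_{upp}$, consider

$$
\begin{array}{ll}
\text{minimize}&\max_{0\le t\le T}|y(1,t)-y_d(t)|\quad\text{over }u\in L^\infty(0,T)\\
\text{subject to}&(7.1),\qquad u_{low}\le u\le u_{upp},\qquad y_{low}\le y\le y_{upp}\ \text{ on }\Gamma .
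\end{array}\tag{7.8}
$$

Solving (7.8) to accuracy $\epsilon$ has the same meaning as in Section 6, with the exact solution of (7.1) as the state and the infimum of (7.8) as $f_*$.

**Theorem 7.3.** *For fixed data satisfying the assumptions of this section, problem (7.8) can be solved to accuracy $\epsilon$ with a number of arithmetic operations and evaluations of the data, $E$, and $\Phi$ that is polynomial in $1/\epsilon$.*

*The number of bit operations is also polynomial if the constants are rational, $\tau$ and $\kappa$ are piecewise polynomials with rational coefficients and breakpoints, and the other functions have rational values computable in polynomial time at rational points.*

*Proof.* Take $M=N^2$. By Lemma 7.2 there is a number $\mu=\mathcal O(h^{1/3})$, independent of the admissible control, that bounds two quantities:

* the difference between the exact state at any point of $\Gamma$ and the discrete state at a nearest visible node on the same side of $\Gamma$;
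* the corresponding differences of $y_d$, $y_{low}$, and $y_{upp}$.

Choose $N=\mathcal O(\epsilon^{-3})$ so that $\mu\le\epsilon/6$. Widen the state bounds by $\mu$, and solve the discrete problem to accuracy $\epsilon/2$ by Corollary 7.1.

The interval means of any feasible control of (7.8) are feasible for this discrete problem, and their cost is larger by at most $\mu$. So a report of infeasibility is correct for (7.8).

Otherwise, regard the returned control as a step function. Its exact state violates the original bounds by at most $\epsilon/2+3\mu$, and its cost is at most $f_*+\epsilon/2+3\mu$. The secant matrices consist of divided differences of $E$ and $\Phi$, so the operation counts follow from Theorem 6.3. ∎

## 8. Limits of the problem class

**Proposition 8.1.** *Consider three-point schemes with piecewise quadratic rational data that satisfy A.1–A.3 with $\Lambda$ polynomial in $n$. Solving the problem to accuracy $\epsilon$, with $\epsilon$ given in binary, is NP-hard in each of two cases:*

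(i) *$N=3$, and bounds are also allowed on the interior states $y_1^k$;*

(ii) *$N=1$, and the objective is a sum of squares of some visible variables.*

*Proof.* Given positive integers $c_1,\dots,c_r$ with sum $Q$, it is NP-complete to decide whether there are signs $\sigma_i=\pm1$ with $\sum\sigma_i=\sum c_i\sigma_i=0$ [12, Problem SP12]. Put $\omega_i=1+c_i/(2Q)$. The two equations together are equivalent to $\sum\omega_i\sigma_i=0$, and nonzero values of this sum have modulus at least $1/(2Q)$. Let $\epsilon=1/(300\,rQ)$.

Both schemes start from zero and have $r$ rounds. Each assignment below is one time step, and the nodes not mentioned keep their values.

(i) Let $\varphi(\alpha)=\alpha+(\alpha^2-1)/8$ on $[-2,2]$, extended affinely to a $C^1$ function. Its only fixed points are $\pm1$. The controls lie in $[-3,3]$. Round $i$ consists of these steps:

1. $y_0\leftarrow y_0+u$.
2. $y_1\leftarrow y_1+y_0$. Call the result $\alpha$.
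3. $y_2\leftarrow y_2+\varphi(y_1)$.
4. $y_0\leftarrow y_0+u$.
5. $y_1\leftarrow y_1+y_0$, with the bound $y_1=0$.
6. $y_1\leftarrow y_1+y_0+y_2$, with the bound $y_1=0$.
7. $y_3\leftarrow y_3+\omega_iy_2$.
8. $y_1\leftarrow y_1+y_0$.
9. $y_2\leftarrow y_2+y_1$.
10. Multiply $y_0$, $y_1$, and $y_2$ by $3^{-10}$.

At the end we require $y_3=0$, and we take $f=0$. Each linearized step has norm at most 3, so each round contracts the first three components. Thus $\|A_y^{-1}\|=\mathcal O(r)$, and the assumptions hold.

If a round starts with $y_2=0$, its bounds force $y_0=-\alpha$ and $\varphi(\alpha)=\alpha$. Both choices $\alpha=\pm1$ are attainable. The round adds $\omega_i\alpha$ to $y_3$ and ends with $y_2=0$. So the program is feasible if suitable signs exist.

Conversely, suppose that the bounds hold up to $\epsilon$. By induction, $|y_2|\le\epsilon$ at the start of every round and $|\varphi(\alpha)-\alpha|\le4\epsilon$. The value of $y_2$ in step 7 is then within $35\epsilon$ of a sign $\sigma_i$. Hence $|\sum\omega_i\sigma_i|\le71r\epsilon<1/(2Q)$, and the sum vanishes.

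(ii) The controls lie in $[3,4]$. Let $\chi(u)=(u-3)(4-u)$ and $\psi(u)=u-7-\chi(u)/2$ on this interval, and extend $\psi$ affinely to a $C^1$ function. On $[3,4]$ we have $\frac12\le\psi'\le\frac32$ and $u^2+\psi(u)^2\ge25+\chi(u)$, with equality at the endpoints. Round $i$ consists of three steps:

1. $y_0\leftarrow y_0+\psi(u)$, with cost $u^2+y_0^2$.
2. $y_1\leftarrow y_1+\omega_i(2y_0+7)$.
3. $y_0\leftarrow y_0+u$, with the bound $y_0=0$.

At the end we require $y_1=0$. Here $\|A_y^{-1}\|=\mathcal O(r^2)$.

If suitable signs exist, the minimum is $25r$. In a solution of accuracy $\epsilon$, the controls $u_i$ of the first steps then satisfy $\sum\chi(u_i)\le9r\epsilon$. In round $i$, the number $2y_0+7$ is within $6\chi(u_i)+2\epsilon$ of a sign $\sigma_i$. Hence $|\sum\omega_i\sigma_i|\le113r\epsilon<1/(2Q)$. Rounding the output therefore finds suitable signs whenever they exist. ∎

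The proposition concerns the whole class of three-point schemes. It makes no assertion about the particular scheme (7.2).

## 9. Conclusions

For monotone state equations that satisfy the sign-change condition A.4, the minimax problem with bounds on controls and visible states can be solved globally with polynomial work. The same condition serves three purposes. It certifies global optimality, it forces the exchanges to move in one direction, and it gives a trust radius that does not depend on conditioning. For the one-dimensional quasilinear heat equation the result carries over to the undiscretized problem.

The exponents in our bounds are large, the linear systems may require high-precision arithmetic, and we have done no numerical tests. We do not know whether the number of steps can be bounded by a power of $\log(1/\epsilon)$ independently of the mesh. We also do not know whether an interior-point SQP method of the kind studied in [8] attains a polynomial bound on these problems.

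## References

[1] A. Ahmad Ali, K. Deckelnick, and M. Hinze, *Global minima for semilinear optimal control problems*, Comput. Optim. Appl., 65 (2016), pp. 261–288.

[2] S. Angenent, *The zero set of a solution of a parabolic equation*, J. Reine Angew. Math., 390 (1988), pp. 79–96.

[3] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

[4] D. Braess, *Nonlinear Approximation Theory*, Springer, Berlin, 1986.

[5] J. Burger and M. Pogu, *Functional and numerical solution of a control problem originating from heat transfer*, J. Optim. Theory Appl., 68 (1991), pp. 49–73.

[6] C. Christof and D. Hafemeyer, *On the nonuniqueness and instability of solutions of tracking-type optimal control problems*, arXiv:2007.08250, 2020.

[7] E. B. Curtis, D. Ingerman, and J. A. Morrow, *Circular planar graphs and resistor networks*, Linear Algebra Appl., 283 (1998), pp. 115–150.

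[8] J. E. Dennis, M. Heinkenschloss, and L. N. Vicente, *Trust-region interior-point SQP algorithms for a class of nonlinear programming problems*, SIAM J. Control Optim., 36 (1998), pp. 1750–1794.

[9] V. Dhamo and F. Tröltzsch, *Some aspects of reachability for parabolic boundary control problems with control constraints*, Comput. Optim. Appl., 50 (2011), pp. 75–110.

[10] S. Fomin, *Loop-erased walks and total positivity*, Trans. Amer. Math. Soc., 353 (2001), pp. 3563–3583.

[11] L. R. Ford and D. R. Fulkerson, *Maximal flow through a network*, Canad. J. Math., 8 (1956), pp. 399–404.

[12] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, San Francisco, 1979.

[13] K. Glashoff and N. Weck, *Boundary control of parabolic differential equations in arbitrary dimensions: supremum-norm problems*, SIAM J. Control Optim., 14 (1976), pp. 662–681.

[14] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, New York, 1966.

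[15] M. Korda, D. Henrion, and J.-B. Lasserre, *Moments and convex optimization for analysis and control of nonlinear partial differential equations*, arXiv:1804.07565, 2018.

[16] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[17] D. Pighin, *Nonuniqueness of minimizers for semilinear optimal control problems*, arXiv:2002.04485, 2020.

[18] A. Pinkus, *Totally Positive Matrices*, Cambridge University Press, Cambridge, 2010.

[19] E. Rapoport and Yu. Pleshivtseva, *Optimal Control of Induction Heating Processes*, CRC Press, Boca Raton, 2007.

[20] E. Stiefel, *Über diskrete und lineare Tschebyscheff-Approximationen*, Numer. Math., 1 (1959), pp. 1–28.

[21] M. Ulbrich, S. Ulbrich, and M. Heinkenschloss, *Global convergence of trust-region interior-point algorithms for infinite-dimensional nonconvex minimization subject to pointwise bounds*, SIAM J. Control Optim., 37 (1999), pp. 731–764.

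[22] L. N. Vicente, *On interior-point Newton algorithms for discretized optimal control problems with state constraints*, Optim. Methods Softw., 8 (1998), pp. 249–275.
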